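\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\that}{\widehat{\theta}}
\DeclareMathOperator{\MSE}{MSE}
\DeclareMathOperator{\MISE}{MISE}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Decorated graphon estimation without covering numbers:\\
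a short proof of the convergence rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the rates obtained by Dufour and Olhede for the least-squares estimator of a finitely decorated graphon. All the concentration comes from one exponential moment bound for sums of bounded vectors, which we derive from Hoeffding's lemma in a few lines. The argument needs no covering numbers, Bernstein-type inequalities, counts of shape configurations or moments of order statistics, and its bounds do not depend on the number of decorations. One confidence level in the original statement, that of the integrated error, is unattainable by any estimator, and we replace it by a valid tail bound. The rates for compactly supported decorations also follow, under a corrected smoothness hypothesis; a counterexample shows that a correction is needed.
\end{abstract}

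\medskip
\noindent\textbf{Keywords:} Decorated graph, graphon, least squares, oracle inequality, stochastic shape model, Hoeffding's lemma.

\section{Introduction}

A graphon describes a large exchangeable network by giving each node a latent position and each pair of positions a probability of connection. In many networks an edge also has a type, a weight, or a set of layers to which it belongs. The decorated graphons of Lov\'asz and Szegedy \cite{LS} model such data by assigning a whole probability distribution to each pair of positions.

Dufour and Olhede \cite{DO} estimate a decorated graphon by least squares over piecewise constant arrays. Their main theorem \cite[Theorem 3.3]{DO} concerns an $\alpha$-H\"older graphon with $L$ decorations, observed on $n$ nodes. It bounds the mean squared error by a multiple of $Ln^{-2\alpha/(\alpha+1)}+\log(n)/n$, with a further term $n^{-\alpha}$ for the integrated error. Their proof adapts those of Gao et al.\ \cite{GLZ} and Verdeyme and Olhede \cite{VO}. Three stochastic terms are bounded separately, using a covering argument, McDiarmid's inequality and sub-exponential concentration. The step from piecewise constant to smooth graphons is taken from \cite{VO}, and the step to the integrated error from Klopp et al.\ \cite{KTV}.

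Several earlier arguments are close to ours. The shortest we know is the outline of Gao and Ma \cite[Section 2.2]{GM} for binary block models. It splits the noise into a block-constant part and one further direction, as we do, and leaves the first part to an empirical process argument. Bounding a least-squares error by the largest projection of the noise on a family of subspaces is standard in sparse regression \cite{RH}, and Donier-Meroz et al.\ \cite{DM} have an oracle inequality with leading constant one for bipartite graphs. A projection can also be controlled without nets by the Gaussian integration of Hsu et al.\ \cite{HKZ}, but a direct application pays for its full dimension, which is proportional to $L$. Our moment bound is a Hoeffding inequality in Hilbert space, of which Pinelis \cite{Pin} has sharper forms. Finally, rates with no dimension factor appear in later work of Dufour and Olhede \cite[Theorems 3.1 and 3.2]{DO2}, for block fits to Hilbert-valued edge summaries. Our contribution is therefore the proof, and we claim no priority for removing $L$.

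\subsection{Summary of contributions}

The only outside result used for the upper bounds, apart from the inequalities of Markov, Jensen and Cauchy--Schwarz, is Hoeffding's lemma for a single real random variable. The savings are the following.
\begin{itemize}
\item One Concentration Step: For a fixed labeling of the nodes, the squared norm of the projected noise is an explicit sum of independent terms, one per shape, plus one more term. Multiplying their exponential moments replaces all four concentration lemmas of \cite[Appendix B]{DO}. The same computation covers exact and approximate models, in probability and in expectation.
\item No Counting of Shapes: Because the bound is free of $L$, the theorem for shape models follows from the one for block models. For smooth graphons, square tiles replace the polyomino construction.
\item The Same Lemma for the Integrated Error: The cost of not observing the latent positions is controlled by applying the moment bound once more, in $L^2[0,1]$.
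\item Two Corrections: The confidence level for the integrated error in \cite[Theorem 3.3]{DO} and the density bound in \cite[Theorem 4.1]{DO} are false as stated. We give counterexamples and prove corrected versions. Every other assertion of \cite[Theorem 3.3]{DO} is proved in full.
\end{itemize}

Section~\ref{sec:background} fixes the model and the losses. Sections~\ref{sec:finite} and~\ref{sec:compact} state the results for finite and for compact decoration spaces, with the theorems numbered as in \cite{DO}. Appendices~\ref{app:finite} and~\ref{app:oracle} contain the complete proof for finite spaces, and Appendix~\ref{app:compact} treats compact ones.

\section{Background: Decorated Graphons}
\label{sec:background}

Let $\K$ be a compact set of decorations. A \emph{decorated graphon} is a symmetric measurable map $W$ from $[0,1]^2$ to the probability measures on $\K$. To generate a graph on $n\ge2$ nodes, draw $\xi_1,\dots,\xi_n$ independently and uniformly from $[0,1]$. Given $\xi$, draw $A_{ij}=A_{ji}$ from $W(\xi_i,\xi_j)$, independently for $i\le j$. Graphs without loops are covered in Remark~\ref{rem:loops}.

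\subsection{Finite Decoration Spaces}

When $\K=\{x_1,\dots,x_L\}$, we regard $W(x,y)$ as a point of the probability simplex $\Delta_L\subset\R^L$. Let $X_{ij}$ be the $l$th standard basis vector when $A_{ij}=x_l$. Then
\[
\theta_{ij}:=\E[X_{ij}\mid\xi]=W(\xi_i,\xi_j).
\]
The Euclidean diameter of $\Delta_L$ is at most $\sqrt2$, whatever the value of $L$.

\subsection{The Two Losses}

For arrays of vectors, write $\|\eta\|_F^2=\sum_{i,j\in[n]}\|\eta_{ij}\|_2^2$. An estimator $\that$ of $\theta$ defines the step function $\widehat W(x,y)=\that_{\lceil nx\rceil,\lceil ny\rceil}$. Its mean squared error and integrated error are
\[
\MSE=\frac{\|\that-\theta\|_F^2}{n^2},\qquad
\MISE=\inf_\phi\iint_{(0,1)^2}\bigl\|W(\phi(x),\phi(y))-\widehat W(x,y)\bigr\|_2^2\,dx\,dy,
\]
where $\phi$ ranges over the measure-preserving bijections of $[0,1]$.

\section{Inference with Finitely Many Decorations}
\label{sec:finite}

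We first recall the estimator of \cite{DO}, which is built on the shape models of \cite{VO}.

\subsection{Construction of the Estimator}

\begin{definition}[Tilings and shape models]
An \emph{$(s,k)$-tiling} is a symmetric map $u:[k]^2\to[s]$. Its \emph{shapes} are the sets
\[
\bigl\{(x,y):0<x\le y<1,\ u(\lceil kx\rceil,\lceil ky\rceil)=c\bigr\},\qquad c\in[s],
\]
and its \emph{diameter} is the largest $\ell_1$-diameter of a shape. An \emph{$(s,k)$-stochastic shape model} is a graphon $W(x,y)=Q_{u(\lceil kx\rceil,\lceil ky\rceil)}$, with $u$ an $(s,k)$-tiling and $Q_1,\dots,Q_s\in\Delta_L$.
\end{definition}

The arrays generated by one tiling, and by all $(s,k)$-tilings, form the sets
\[
\Theta_u=\bigl\{(Q_{u(z_i,z_j)})_{i,j\in[n]}:z\in[k]^n,\ Q_1,\dots,Q_s\in\Delta_L\bigr\},
\qquad \Theta_{s,k}=\bigcup_u\Theta_u .
\]
The \emph{least-squares estimator} over either set is any measurable minimizer $\that$ of $\eta\mapsto\|X-\eta\|_F$ on that set.

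The \emph{block tiling} $u_0$ gives each unordered pair of blocks its own shape. It has $\binom{k+1}2$ shapes and diameter at most $2/k$. Moreover $\Theta_{s,k}\subseteq\Theta_{u_0}$ for every $s$, with equality when $s=\binom{k+1}2$.

\subsection{Properties of the Estimator}

We begin with a graphon that is itself a shape model.

\begin{theorem}
\label{thm:shape}
Let $W$ be an $(s,k)$-stochastic shape model with $n>k^2-s$, and let $\that$ be the least-squares estimator over $\Theta_{s,k}$. For every $t\ge0$, with probability at least $1-e^{-t}$,
\[
\MSE\le128\,\frac{s+3n\log k+t}{n^2}.
\]
The same bound with $t=0$ holds for $\E[\MSE]$.
\end{theorem}

The choice $t=C'n\log\max(k,s)$ gives \cite[Theorem 3.2]{DO}, with $s$ in place of $sL$. The condition $n>k^2-s$ is the one imposed there. The main theorem replaces the shape model by a smoothness condition.

\begin{assumption}
\label{ass:holder}
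$W$ belongs to $\cH(\alpha,M)$ for some $\alpha\in(0,1]$, meaning that $\|W(p)-W(p')\|_1\le M\|p-p'\|_1^\alpha$ for all $p,p'\in(0,1)^2$.
\end{assumption}

\begin{theorem}
\label{thm:holder}
Under Assumption~\ref{ass:holder}, put $h=n^{-1/(\alpha+1)}$ and $r_n=n^{-2\alpha/(\alpha+1)}+\log(n)/n$. Let $\that$ be the least-squares estimator over $\Theta_{s,k}$ with $k=\lceil2/h\rceil$ and $s=\binom{k+1}2$, so that the shapes have diameter at most $h$. There is a constant $C$, depending only on $M$, such that for every $t\ge0$
\begin{align}
\MSE&\le C\Bigl(r_n+\frac t{n^2}\Bigr)&&\text{with probability at least }1-e^{-t},\label{eq:mse}\\
\MISE&\le C\Bigl(r_n+\frac t{n^2}+\Bigl(\frac{1+t}n\Bigr)^{\alpha}\Bigr)&&\text{with probability at least }1-2e^{-t}.\label{eq:mise}
\end{align}
Furthermore,
\[
\E[\MSE]\le Cr_n,\qquad \E[\MISE]\le C(r_n+n^{-\alpha}).
\]
The same conclusions hold for the least-squares estimator over $\Theta_u$, for any fixed $(s,k)$-tiling $u$ with $k\le3n$, $s\le25h^{-2}$ and diameter at most $2h$.
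\end{theorem}

The two expectation bounds, and eq.~\eqref{eq:mse} with $t=C'n$, are three of the four assertions of \cite[Theorem 3.3]{DO}, without the factor $L$ or the condition $n>L$. Eq.~\eqref{eq:mise} gives the fourth at every fixed confidence level. The level $1-e^{-C'n}$ claimed for it in \cite{DO} cannot be reached.

\begin{remark}[The confidence level of the integrated error]
\label{rem:false}
Given $C'>0$, choose $\tau\in(e^{-C'},1)$. Let $L=2$ and $W=(1-f,f)$ with $f(x,y)=(x-\tau)_+(y-\tau)_+$, so that $W\in\cH(1,2)$. With probability $\tau^n>e^{-C'n}$, every $\xi_i$ is at most $\tau$. In that case every $X_{ij}$ equals $(1,0)$, so $\that=X$ and
\[
\MISE=2\iint f^2=\tfrac29(1-\tau)^6,
\]
which does not tend to zero. No other estimator helps: the same observation is certain under the constant graphon $(1,0)$, and one output cannot be close to both graphons.
\end{remark}

\begin{remark}[Finer resolutions]
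\label{rem:fine}
Tilings as in the last sentence of Theorem~\ref{thm:holder} exist for every $k$ between $1/h$ and $3n$ (Appendix~\ref{app:approx}). This range includes all the resolutions in \cite[Theorem A.4]{DO}. We fix the tiling in advance, and for large $k$ some such restriction is unavoidable: if $k=n$ and $s\ge L$, then $X\in\Theta_{s,k}$ and the unrestricted estimator returns the data. The same example shows that the condition $n>k^2-s$ cannot be dropped from either part of Theorem~\ref{thm:shape}.
\end{remark}

Both theorems follow from one oracle inequality, applied conditionally on $\xi$. For later use, we state it with the simplex replaced by any subset $\cC$ of a Euclidean space with diameter at most $\sqrt2$, and define $\Theta_u$ accordingly.

\begin{proposition}
\label{prop:oracle}
Let $X$ be a symmetric array whose entries $X_{ij}\in\cC$, $i\le j$, are independent, and let $\theta=\E X$. Fix an $(s,k)$-tiling $u$ and a symmetric array $\theta^*$. Suppose that $\that\in\Theta_u$ satisfies $\|X-\that\|_F\le\|X-\theta^*\|_F$. Then for every $t\ge0$, with probability at least $1-e^{-t}$,
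\[
\|\that-\theta\|_F^2\le2\|\theta^*-\theta\|_F^2+128\,(s+n\log k+t).
\]
The same bound with $t=0$ holds for $\E\|\that-\theta\|_F^2$.
\end{proposition}

The proof is in Appendix~\ref{app:oracle}. Each of the $s$ shapes contributes a constant factor to an exponential moment, and this moment is summed over the $k^n$ labelings of the nodes. Taking logarithms gives the nonparametric term $s$ and the clustering term $n\log k$.

\section{Inference with Compactly Supported Decorations}
\label{sec:compact}

We now take $\K=[0,1]$ and write $w_{ij}$ for the distribution function of $W(\xi_i,\xi_j)$. The Wasserstein distance $\mathcal W_1$ is the $L^1$ distance between distribution functions.

\subsection{Construction of the Estimators}

Following \cite{DO}, set
\[
\rho=n^{-2\alpha/(4\alpha+3)},\qquad L=\lceil1/\rho\rceil,\qquad k=\lceil n^{3/(4\alpha+3)}\rceil,
\]
and use the block tiling. Divide $[0,1]$ into $\{0\}$ and the bins $I_l=((l-1)/L,l/L]$. The masses that $W$ gives to these $L+1$ sets form the \emph{binned graphon}. The \emph{histogram estimator} of \cite{DO} fits these masses by least squares and spreads each fitted mass uniformly over its set. We write $\hat w_{ij}$ for its distribution function and $\hat\mu_{ij}$ for its density on $(0,1]$.

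We also use a second encoding. Let $P$ replace a function by its average on each $I_l$. Let $\cC\subset L^2[0,1]$ consist of the nondecreasing $[0,1]$-valued functions that are constant on each $I_l$. The \emph{cumulative estimator} $\hat w$ is the least-squares block fit, with values in $\cC$, to the array $X_{ij}=P\mathbf 1_{[A_{ij},1]}$.

\subsection{Properties of the Estimators}

\begin{theorem}
\label{thm:compact}
For every $C'>0$, each of the following holds with probability at least $1-e^{-C'n}$, with $C$ depending only on $C'$ and $M$.
\begin{enumerate}
\item[(i)] If the binned graphon lies in $\cH(\alpha,M)$, the histogram estimator satisfies
\begin{equation}
\label{eq:wass}
\frac1{n^2}\sum_{i,j}\int_0^1|w_{ij}-\hat w_{ij}|\le C\rho .
\end{equation}
If moreover each $W(\xi_i,\xi_j)$ has a $B$-Lipschitz density $\mu_{ij}$ on $(0,1]$, then
\begin{equation}
\label{eq:dens}
\frac1{n^2}\sum_{i,j}\int_0^1(\mu_{ij}-\hat\mu_{ij})^2\le(B^2+C)\rho^2 .
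\end{equation}
\item[(ii)] If $\mathcal W_1(W(p),W(p'))\le M\|p-p'\|_1^\alpha$ for all $p,p'\in(0,1)^2$, the cumulative estimator satisfies eq.~\eqref{eq:wass}.
\end{enumerate}
\end{theorem}

The hypothesis of (i) is the one used in the proof of \cite[Theorem 4.1]{DO}. It holds for all $L$ at once when $W$ is H\"older in total variation. The statement in \cite{DO} assumes only the Wasserstein condition of (ii), which does not imply it: the point mass at $(x+y)/2$ has a discontinuous binned graphon. Under the Wasserstein condition alone, the density rate is false.

\begin{proposition}
\label{prop:counter}
There is a graphon with uniformly Lipschitz densities that satisfies the condition of Theorem~\ref{thm:compact}(ii) with $\alpha=1$, and a constant $c>0$, such that the left side of eq.~\eqref{eq:dens} exceeds $cn^{-3/7}/\log^5n$ with probability tending to one. In particular, it is not $O_p(n^{-4/7})$.
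\end{proposition}

\section{Discussion}

The proof uses two properties of the encoded decorations: they are conditionally independent across edges, and they lie in a set of bounded diameter. Dependence between the coordinates of one edge plays no role, because each edge is handled as a single vector. This is also why the encoding can be changed at no cost in Theorem~\ref{thm:compact}(ii).

Two matters are not settled here. First, we neither prove nor refute eq.~\eqref{eq:wass} for the histogram estimator under the Wasserstein condition alone. Second, Hoeffding's lemma ignores variances, so the argument does not give the faster rates known for sparse binary graphs \cite{KTV}.

\appendix

\section{Proofs of the Main Theorems: Finite Decorations}
\label{app:finite}

This appendix deduces Theorems~\ref{thm:shape} and~\ref{thm:holder} from Proposition~\ref{prop:oracle}. We apply the proposition conditionally on $\xi$, with $\theta^*$ a function of $\xi$. The resulting bounds do not involve $\xi$, so they also hold unconditionally. Almost surely the $\xi_i$ are distinct and lie in $(0,1)$.

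\subsection{The Oracle Approximation}
\label{app:approx}

Let $W\in\cH(\alpha,M)$, and let $u$ be an $(s,k)$-tiling of diameter at most $\delta$. As in \cite{GLZ}, label node $i$ by $z_i=\lceil k\xi_i\rceil$. Choose a point $p_c$ in each nonempty shape and set $\theta^*_{ij}=W(p_{u(z_i,z_j)})$. Then $\theta^*\in\Theta_u$. One of $(\xi_i,\xi_j)$ and $(\xi_j,\xi_i)$ lies in shape $u(z_i,z_j)$, so $\|\theta^*_{ij}-\theta_{ij}\|_2\le M\delta^\alpha$. By Proposition~\ref{prop:oracle}, the least-squares estimator over $\Theta_u$ satisfies
\begin{equation}
\label{eq:master}
\MSE\le2M^2\delta^{2\alpha}+128\,\frac{s+n\log k+t}{n^2}
\end{equation}
with probability at least $1-e^{-t}$, and in expectation with $t=0$. This argument applies to any symmetric $\cC$-valued mean function that is H\"older in the Euclidean norm.

To construct the tilings of Remark~\ref{rem:fine}, let $k\ge1/h$ and $q=\min(k,\lceil4/h\rceil)$. Cut $[k]$ into $q$ runs of at most $\lceil k/q\rceil$ consecutive integers, and give each unordered pair of runs its own shape. There are at most $q^2\le25h^{-2}$ shapes. The diameter is at most $2/k\le2h$ if $q=k$, and at most $4/q\le h$ otherwise.

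\subsection{Proof of Theorem~\ref{thm:shape}: Shape Models}

\begin{proof}
Both $\that$ and $\theta$ lie in $\Theta_{s,k}\subseteq\Theta_{u_0}$, and $\|X-\that\|_F\le\|X-\theta\|_F$. Apply Proposition~\ref{prop:oracle} to the block tiling, with $\theta^*=\theta$. It remains to check that $\binom{k+1}2\le s+2n\log k$. This is clear for $k=1$. For $k\ge2$ it follows from $\binom{k+1}2\le k^2<s+n$ and $2\log k>1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:holder}: H\"older Graphons}

\begin{proof}
The block tiling with $k=\lceil2/h\rceil\le3/h$ meets the conditions in the last sentence of the theorem, and $\Theta_{u_0}=\Theta_{s,k}$. It therefore suffices to treat a tiling that meets those conditions. Insert $\delta=2h$, $s\le25h^{-2}$ and $\log k\le3\log n$ in eq.~\eqref{eq:master}. Since
\[
h^{2\alpha}=h^{-2}n^{-2}=n^{-2\alpha/(\alpha+1)},
\]
both bounds on the MSE follow.

For the MISE we sort the nodes, as in \cite{KTV}. Let $\phi$ translate the $i$th interval $((i-1)/n,i/n]$ onto the interval whose index is the rank of $\xi_i$, with $\phi(0)=0$. Put $g(x)=|\phi(x)-\xi_{\lceil nx\rceil}|$ and $D=\int_0^1g^2$. Compare both $W(\phi(x),\phi(y))$ and $\widehat W(x,y)$ with $\theta_{\lceil nx\rceil,\lceil ny\rceil}$. The H\"older condition and Jensen's inequality give
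\begin{equation}
\label{eq:agnostic}
\MISE\le2\MSE+2M^2\iint\bigl(g(x)+g(y)\bigr)^{2\alpha}dx\,dy\le2\MSE+2M^2(4D)^\alpha .
\end{equation}
Let $F_n$ be the empirical distribution function of the $\xi_i$, and let $\xi_{(1)}<\dots<\xi_{(n)}$ be their sorted values. We have the classical Cram\'er--von Mises identity
\[
D=\sum_{i=1}^n\int_{(i-1)/n}^{i/n}(x-\xi_{(i)})^2\,dx=\int_0^1(F_n(x)-x)^2\,dx,
\]
because both expressions expand to $\frac13+\frac1n\sum_i\xi_i^2-\frac1{n^2}\sum_i(2i-1)\xi_{(i)}$.

Now $n(F_n(x)-x)=\sum_i(\mathbf 1_{[\xi_i,1]}(x)-x)$ is a sum of $n$ independent centered elements of $L^2[0,1]$, each ranging over a set of diameter at most $1$. Lemma~\ref{lem:moment} with $v=n$ gives $\E e^{nD/2}\le e$. Hence $\E D\le2/n$, and $D\le2(1+t)/n$ with probability at least $1-e^{-t}$. Substituting in eq.~\eqref{eq:agnostic}, and using $\E D^\alpha\le(\E D)^\alpha$, proves both bounds on the MISE.
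\end{proof}

\section{The Oracle Inequality}
\label{app:oracle}

We bound the error by a projection of the noise, and then bound one exponential moment of that projection using Lemma~\ref{lem:moment} below. Inner products and projections of arrays refer to the Frobenius norm.

\begin{proof}[Proof of Proposition~\ref{prop:oracle}]
Put $\eps=X-\theta$. A labeling $z\in[k]^n$ divides $[n]^2$ into at most $s$ nonempty symmetric cells $E_c=\{(i,j):u(z_i,z_j)=c\}$. Let $V_z$ be the linear space of arrays that are constant on each cell. Let $R_z$ be the norm of the orthogonal projection of $\eps$ onto $V_z+\R\theta^*$, and let $R=\max_zR_z$.

Write $a=\|\that-\theta\|_F$ and $a_*=\|\theta^*-\theta\|_F$. The array $\that-\theta^*$ lies in one of the spaces $V_z+\R\theta^*$ and has norm at most $a+a_*$. Expanding $\|X-\that\|_F^2\le\|X-\theta^*\|_F^2$ therefore gives
\[
a^2-a_*^2\le2\langle\that-\theta^*,\eps\rangle\le2R\,(a+a_*).
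\]
Thus $a\le a_*+2R$, and so $a^2\le2a_*^2+8R^2$.

Fix $z$. Let $b$ be a unit vector of $V_z+\R\theta^*$ orthogonal to $V_z$, or $b=0$ if $\theta^*\in V_z$. This array is symmetric and nonrandom. Projection onto $V_z$ averages over the cells, so
\begin{equation}
\label{eq:cells}
R_z^2=\sum_c\Bigl\||E_c|^{-1/2}\sum_{(i,j)\in E_c}\eps_{ij}\Bigr\|_2^2+\Bigl(\sum_{i,j}\langle b_{ij},\eps_{ij}\rangle\Bigr)^2 .
\end{equation}
In each squared sum, the summand indexed by $(i,j)$ is centered and ranges over a set of diameter at most $\sqrt2\,|E_c|^{-1/2}$ or $\sqrt2\,\|b_{ij}\|_2$, respectively. In both cases the squared diameters add up to at most $2$. Merging the equal summands $(i,j)$ and $(j,i)$ makes the summands independent and at most doubles this total. By Lemma~\ref{lem:moment} with $v=4$, each square $T$ in eq.~\eqref{eq:cells} satisfies $\E e^{T/8}\le e$.

Distinct cells contain distinct edges, so their squares are independent. The Cauchy--Schwarz inequality then gives $\E e^{R_z^2/16}\le(e^s\cdot e)^{1/2}\le e^s$. Summing over the labelings,
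\[
\E e^{R^2/16}\le k^ne^s .
\]
By Markov's inequality, $R^2\le16(s+n\log k+t)$ with probability at least $1-e^{-t}$. By Jensen's inequality, $\E R^2\le16(s+n\log k)$.
\end{proof}

\begin{remark}[Graphs without loops]
\label{rem:loops}
If the diagonal is omitted from the criterion and the loss, the same proof applies to the pairs $i\ne j$. Filling in the diagonal afterwards adds at most $2/n$ to the MSE. If instead $A_{ii}$ is set to the empty decoration and kept in the criterion, the mean of $X$ moves by at most $\sqrt{2n}$ in Frobenius norm. This changes the constants and adds $O(1/n)$ to the MSE, which the clustering term absorbs for $k\ge2$.
\end{remark}

\subsection{Auxiliary Result}

Hoeffding's lemma \cite{Hoe} states that a centered real random variable $Z$ with values in an interval of length $\ell$ satisfies $\E e^Z\le e^{\ell^2/8}$. We apply it to one summand at a time, lowering the coefficient of the squared norm slightly at each step.

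\begin{lemma}
\label{lem:moment}
Let $Y_1,\dots,Y_m$ be independent centered random elements of a separable real Hilbert space. Suppose that $Y_j$ takes values in a set of diameter at most $d_j$, and that $\sum_jd_j^2\le v$ with $v>0$. Then
\[
\E\exp\Bigl(\frac{\|Y_1+\dots+Y_m\|^2}{2v}\Bigr)\le e .
\]
\end{lemma}

\begin{proof}
By scaling, assume $v=1$. Put $S_j=Y_1+\dots+Y_j$ and $\lambda_j=1-\frac12\sum_{i\le j}d_i^2\in[\frac12,1]$. Every value $y$ of $Y_j$ equals $\E[y-Y_j]$, so $\|Y_j\|\le d_j$. Hence
\[
\lambda_j\|S_j\|^2\le\lambda_j\|S_{j-1}\|^2+2\lambda_j\langle S_{j-1},Y_j\rangle+d_j^2 .
\]
Given $S_{j-1}$, the middle term is centered and lies in an interval of length at most $2d_j\|S_{j-1}\|$. Hoeffding's lemma gives
\[
\E e^{\lambda_j\|S_j\|^2}\le e^{d_j^2}\,\E e^{(\lambda_j+d_j^2/2)\|S_{j-1}\|^2}=e^{d_j^2}\,\E e^{\lambda_{j-1}\|S_{j-1}\|^2}.
\]
Iterating down to $S_0=0$ yields $\E e^{\lambda_m\|S_m\|^2}\le e$, and $\lambda_m\ge\frac12$.
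\end{proof}

\section{Proofs of the Main Theorems: Compact Decorations}
\label{app:compact}

The upper bounds combine eq.~\eqref{eq:master} with the error due to binning. The counterexample uses the fact that a matrix with $k$ blocks has rank at most $k$.

\subsection{Proof of Theorem~\ref{thm:compact}: Upper Bounds}

\begin{proof}
We use eq.~\eqref{eq:master} with $\delta=2/k$, $s\le k^2$ and $t=C'n$. The chosen parameters satisfy
\[
1/\rho\le L\le2/\rho,\qquad k^{-2\alpha}\le\rho^3,\qquad k^2/n^2\le4\rho^4,\qquad \rho^3\ge n^{-6/7}.
\]
The second term of eq.~\eqref{eq:master} is therefore at most $C\rho^3$, where $C$ may change from line to line.

(i) Applied to the binned graphon, eq.~\eqref{eq:master} gives $\MSE\le C\rho^3$. Moving mass within bins costs at most $1/L$ in $\mathcal W_1$. The distribution functions of two histograms differ pointwise by at most the $\ell_1$ distance between their masses. Hence
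\[
\int_0^1|w_{ij}-\hat w_{ij}|\le L^{-1}+\sqrt{L+1}\,\|\that_{ij}-\theta_{ij}\|_2 .
\]
The average over $i,j$ is at most $L^{-1}+\sqrt{(L+1)\MSE}\le C\rho$. For the densities, $|\mu_{ij}-P\mu_{ij}|\le B/L$ and $P$ is an orthogonal projection, so
\[
\int_0^1(\mu_{ij}-\hat\mu_{ij})^2\le B^2L^{-2}+L\|\that_{ij}-\theta_{ij}\|_2^2 .
\]
Averaging gives eq.~\eqref{eq:dens}.

(ii) The set $\cC$ has diameter $1$ and lies in a space of dimension $L$, and $\theta_{ij}=\E[X_{ij}\mid\xi]=Pw_{ij}$. For every integrable $f$,
\[
\|Pf\|_{L^2}^2=L\sum_l\Bigl(\int_{I_l}f\Bigr)^2\le L\|f\|_{L^1}^2 .
\]
The mean function is thus H\"older in $L^2$ with constant $M\sqrt L$, and eq.~\eqref{eq:master} gives $\MSE\le C\rho^2$. Since $w_{ij}$ is monotone with values in $[0,1]$, we have $\|w_{ij}-Pw_{ij}\|_{L^1}\le1/L$. The left side of eq.~\eqref{eq:wass} is then at most $L^{-1}+\sqrt{\MSE}\le C\rho$.
\end{proof}

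\subsection{Proof of Proposition~\ref{prop:counter}: The Counterexample}

\begin{proof}
Let $W(x,y)$ have the density
\[
\mu_{x,y}(a)=1+\sum_{m\ge1}m^{-2}2^{-m}\cos(2\pi4^mxy)\cos(2\pi2^ma),\qquad a\in[0,1].
\]
It is positive, integrates to one, and is Lipschitz in $a$ with constant $2\pi\sum_mm^{-2}$. Integration in $a$ divides the $m$th term by $2\pi2^m$. The distribution function is therefore Lipschitz in $(x,y)$ with constant $\sum_mm^{-2}$, uniformly in $a$, which gives the Wasserstein condition with $\alpha=1$. Mixing $W$ with a fixed atom at zero would change only constants.

Here $k=\lceil n^{3/7}\rceil$. Let $K=4^m$ be the least power of $4$ that is at least $k\log n$, and put $G_{ij}=\cos(2\pi K\xi_i\xi_j)$. The coefficient of $\mu_{ij}$ along the unit vector $\sqrt2\cos(2\pi2^ma)$ is $G_{ij}/\sqrt{2m^4K}$. The corresponding coefficients of the $\hat\mu_{ij}$ form a matrix of rank at most $k$. By the Eckart--Young theorem, the squared Frobenius distance from $G$ to any such matrix is at least $\|G\|_F^2$ minus the sum of the $k$ largest squared singular values of $G$. That sum is at most $\sqrt{k\tr G^4}$, so
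\begin{equation}
\label{eq:rank}
\frac1{n^2}\sum_{i,j}\int_0^1(\mu_{ij}-\hat\mu_{ij})^2\ge\frac1{2m^4K}\Biggl(\frac{\|G\|_F^2}{n^2}-\sqrt{\frac{k\tr G^4}{n^4}}\Biggr).
\end{equation}
The variable $\|G\|_F^2/n^2$ has mean $\frac12+o(1)$ and variance $O(1/n)$.

By Plancherel's theorem, the integral operator on $L^2[0,1]$ with kernel $\cos(2\pi Kxy)$ has norm at most $K^{-1/2}$. Its Hilbert--Schmidt norm is at most $1$, so its fourth power has trace at most $1/K$. This trace is the expectation of each term of $\tr G^4$ with four distinct indices. There are at most $6n^3$ other terms, each at most $1$. Hence
\[
\E\Bigl[\frac{k\tr G^4}{n^4}\Bigr]\le\frac kK+\frac{6k}n\longrightarrow0 .
\]
The bracket in eq.~\eqref{eq:rank} thus tends to $\frac12$ in probability. Since $m^4K=O(n^{3/7}\log^5n)$, the proposition follows.
\end{proof}

\end{document}
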